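# AccFL: Pretrained-Model-Aided Federated Learning with Optimal Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated meta-learning lets clients with little data learn a common initialization, and a regularizer kept at the server can add the knowledge of a private pretrained model. Yue et al. showed that an $\epsilon$-stationary point of this problem can be found in $O(\epsilon^{-2})$ communication rounds, with no similarity between clients. In this paper, we sharpen that bound to the optimal one. First, we give a restarted momentum method, AccFL, that has the same order of cost per round and needs no global gradient bound. Suppressing the other constants, it uses $O(\sqrt{\alpha+\lambda}\,\epsilon^{-2}+\epsilon^{-7/4})$ rounds when the adaptation step $\alpha$ and the regularization weight $\lambda$ are below explicit thresholds. Then, we prove a lower bound that matches it in every parameter and holds for randomized first-order methods with local steps and unrestricted messages. Finally, we show that a server with quadratic memory can remove the regularizer from the round count.

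## I. Introduction

Federated learning (FL) trains a model on data that stay with their owners [2]. When each owner has only a few samples, it helps to learn an initialization that every client adapts by a gradient step [3], and to draw on a pretrained model (PM). Yue et al. [1] combined these two ideas while keeping the PM private to the server. Their main theorem states that their algorithm, AugFL, reaches an $\epsilon$-stationary point in $O(\epsilon^{-2})$ rounds.

Their analysis assumes that the losses have Lipschitz Hessians. In ordinary minimization, this assumption lowers the complexity to $\Theta(\epsilon^{-7/4})$ [9], [15]. The adaptation step, however, uses up one derivative. The meta-objective need not be twice differentiable, so the accelerated rates do not apply. The classical $\Omega(\epsilon^{-2})$ lower bound [13] does not apply either, because its hard functions are too rough to be client losses. This leads us to ask: *how many communication rounds does PM-aided federated meta-learning require?*

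Let $\Delta$ be the initial gap. Let $\beta,\mu,\zeta$ be the Lipschitz constants of the losses, their gradients and their Hessians, and let $\mu_r$ be the smoothness constant of the regularizer. Put $\gamma=\alpha\beta\zeta+\lambda\mu_r$, and suppose for this overview that $\alpha\mu\le1$ and $\gamma\le\mu$. The best explicit bound we know of is then that of gradient descent, $O(\Delta\mu\epsilon^{-2})$. Our contributions are as follows.

- We give an algorithm, AccFL, whose number of rounds is
$$O\left(\frac{\Delta\sqrt{\mu\gamma}}{\epsilon^{2}}+\frac{\Delta\,\mu^{1/2}\zeta^{1/4}}{\epsilon^{7/4}}\right).\tag{1}$$
This saves a factor $\sqrt{\mu/(\gamma+\sqrt{\zeta\epsilon})}$. For nonnegative losses and regularizers, the bounded-gradient assumption of [1] can be dropped.
- We prove that (1) is optimal up to an absolute constant among dimension-free bounds. In particular, for fixed $\alpha>0$ the exponent $2$ cannot be lowered, even without a regularizer.
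- We show that in dimension $n$, a server with $O(n^2)$ memory needs only $O(\alpha\beta\zeta\Delta\epsilon^{-2})+O(n^{1/3}\epsilon^{-5/3})$ rounds, however large $\lambda\mu_r$ is.

Section II discusses earlier work. Section III presents the problem and the algorithm, Section IV proves the guarantees, and Section V concludes.

## II. Related Work

**Federated meta-learning.** Fallah et al. [4] analyze model-agnostic meta-learning for nonconvex losses, including a finite-difference variant, and extend the analysis to FL under similarity assumptions [5]. Ji et al. [6] treat several adaptation steps, and Chayti and Jaggi [7] study a bilevel variant. Yue et al. [1] dispense with similarity by using an inexact ADMM. None of these bounds improves on the rate of gradient descent.

**Nonconvex acceleration.** Carmon et al. [8] obtain $\tilde O(\epsilon^{-7/4})$ for objectives with Lipschitz Hessians, and Li and Lin [9] remove the logarithm. Faster dimension-dependent rates hold under the same assumption [11], [12]. Closest to our upper bound, Marumo and Takeda [10] handle Hölder Hessians of any exponent in $[0,1]$. For the meta-objective, only the exponent $0$ is available, with a constant that can be of order $\mu$, and this gives $O(\Delta\mu\epsilon^{-2})$ again. We take undamped momentum, averaging and a telescoping identity from [10], and movement-based restarts and the comparison with a quadratic from [9].

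**Lower bounds.** Carmon et al. [13] prove $\Omega(\epsilon^{-2})$ for smooth functions, using chains whose coordinates must be discovered one at a time. Ou et al. [14] use nested constructions to obtain this exponent in fixed dimension. For Lipschitz Hessians, Zhou [15] proves $\Omega(\epsilon^{-7/4})$ for deterministic methods, and [16], [17] cover randomized ones.

Our lower bound borrows quadratic blocks from [15] and the odd–even splitting between machines from [18]. It follows [16] in using monotone gates, two test directions per block, and a Gaussian coupling related to [19]. The new part is a chain that splits into pieces, each bounded and smooth at its own scale. This splitting lets a Hessian-Lipschitz loss generate the chain through one adaptation step.

## III. Pretrained-Model-Aided Federated Meta-Learning

### A. Problem Formulation

Each client $i$ has a support loss $s_i$ and a query loss $q_i$ on $\mathbb R^n$, and a weight $w_i\ge0$, with $\sum_iw_i=1$. The server alone holds a regularizer $R$, which measures disagreement with the PM. As in [1], the objective is
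$$F(\theta)=f(\theta)+\lambda R(\theta),\qquad f(\theta)=\sum_iw_i\,q_i(\phi_i(\theta)),\qquad \phi_i(\theta)=\theta-\alpha\nabla s_i(\theta),$$
where $\alpha,\lambda\ge0$. In one *round*, the server sends a message to each client and receives a reply.

### B. AccFL: A Restarted Momentum Algorithm

**1) Local computation.** On receiving $x$, client $i$ computes $p=\nabla q_i(\phi_i(x))$ and returns
$$\tilde g_i(x)=p-\alpha\,\frac{\nabla s_i(x+\delta p)-\nabla s_i(x)}{\delta},\qquad \delta=\frac{\epsilon}{100\,\alpha\zeta\|p\|^2}.$$
If $\alpha p=0$, it returns $p$. This is a one-sided form of the estimator in [4], [1], and it costs three gradient evaluations.

**2) Global update.** The server forms $\tilde g=\sum_iw_i\tilde g_i$ and adds $\lambda\nabla R$ itself, so the PM stays at the server. Given constants $\ell,\gamma,\rho$ specified below, it sets
$$G=400(\gamma+\sqrt{\rho\epsilon}),\qquad K=\lceil\sqrt{\ell/G}\,\rceil,\qquad L=GK^2,\qquad u=\frac{\epsilon}{2GK}.$$

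**Algorithm 1 (AccFL).** Start with $z=\theta^0$.

1. Begin an epoch with $x_0=z$ and $v_0=0$.
2. For $k=1,\dots,K$:
   - Use one round to compute $v_k=v_{k-1}-\big(\tilde g(x_{k-1})+\lambda\nabla R(x_{k-1})\big)/L$.
   - If $\|v_k\|\ge u$, replace $z$ by $z^+=x_{k-1}+\min\{1/2,\,3u/\|v_k\|\}\,v_k$ and return to step 1.
   - Otherwise set $x_k=x_{k-1}+v_k$.
3. Output $\bar x=\frac1K\sum_{k=0}^{K-1}x_k$.

Apart from gradient evaluations, each client uses $O(n)$ arithmetic, memory and communication per round.

## IV. Performance Analysis

We first bound the number of rounds of AccFL. We then prove the matching lower bound, and finally examine the cost of knowledge transfer.

### A. Convergence Properties

**Definition 1.** A point $\theta$ is an *$\epsilon$-first-order stationary point* ($\epsilon$-FOSP) if $\|\nabla F(\theta)\|\le\epsilon$.

**Assumption 1 (Bounded gap).** $F(\theta^0)-\inf F\le\Delta$.

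**Assumption 2 (Smoothness).** Every $s_i$ and $q_i$ has a $\mu$-Lipschitz gradient and a $\zeta$-Lipschitz Hessian, where $\mu,\zeta>0$. The gradient of $R$ is $\mu_r$-Lipschitz.

**Assumption 3 (Gradients on a sublevel set).** If $F(\theta)\le F(\theta^0)$, then $\sum_iw_i\|\nabla q_i(\phi_i(\theta))\|\le\beta$.

Yue et al. state their conditions for the loss on an arbitrary support set, and apply the smoothness and gradient bounds to the query set too. We read the Hessian condition in the same way, and the speed-up depends on this reading. Assumption 3 is weaker than their global gradient bound. No variance or similarity assumption is used.

Let $\kappa=1+\alpha\mu$ and $J_i=I-\alpha\nabla^2s_i$, and define the symmetric matrix
$$H(z)=\sum_iw_i\,J_i(z)\,\nabla^2q_i(\phi_i(z))\,J_i(z).$$
The next lemma shows that $H$ can stand in for the Hessian of $f$, at a price proportional to $\alpha$.

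**Lemma 1.** *Under Assumptions 2 and 3, $\|\tilde g-\nabla f\|\le\epsilon/200$, $\|H\|\le\kappa^2\mu$, and $H$ is $2\kappa^3\zeta$-Lipschitz. If $F(z)\le F(\theta^0)$, then for all $x$,*
$$\|\nabla f(x)-\nabla f(z)-H(z)(x-z)\|\le\alpha\beta\zeta\|x-z\|+\kappa^3\zeta\|x-z\|^2.$$

*Proof.* See the Appendix. ∎

We allow two choices of the constants in Algorithm 1.

- (a) In general, take $\ell=\kappa^2\mu$, $\gamma=\alpha\beta\zeta+\lambda\mu_r$ and $\rho=\kappa^3\zeta$.
- (b) If $R$ has a $\zeta_r$-Lipschitz Hessian, as a squared Euclidean distance does, one may take $\ell=\kappa^2\mu+\lambda\mu_r$, $\gamma=\alpha\beta\zeta$ and $\rho=\kappa^3\zeta+\lambda\zeta_r$.

**Theorem 1 (Convergence).** *Under Assumptions 1–3, for every $\epsilon>0$, AccFL outputs an $\epsilon$-FOSP within $K(16G\Delta/\epsilon^2+1)$ rounds. For $\epsilon\le\min\{\ell^2/\rho,(\rho\Delta^2)^{1/3}\}$, this is*
$$O\left(\frac{\Delta}{\epsilon^2}\sqrt{(\ell+\gamma)(\gamma+\sqrt{\rho\epsilon})}\right).\tag{2}$$

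*Proof.* Consider an epoch with $F(z)\le F(\theta^0)$. Put $\bar H=H(z)$ in case (a) and $\bar H=H(z)+\lambda\nabla^2R(z)$ in case (b), so that $\|\bar H\|\le\ell\le L$. Define
$$Q(x)=\langle\nabla F(z),x-z\rangle+\tfrac12\langle\bar H(x-z),x-z\rangle,\qquad r=3Ku=\frac{3\epsilon}{2G}.$$
For $\|x-z\|\le r$, Lemma 1 and integration give
$$\|\nabla F(x)-\nabla Q(x)\|\le\gamma r+\rho r^2\le\frac{\epsilon}{200},\qquad |F(x)-F(z)-Q(x)|\le\frac{\epsilon r}{200}.\tag{3}$$
The path of the epoch, including $z^+$, has length at most $(K-1)u+3u\le r$. Hence at every queried point,
$$\nabla Q(x_j)=L(v_j-v_{j+1})+e_j,\qquad\|e_j\|\le\epsilon/100.\tag{4}$$
We distinguish three cases.

1) *There is no restart.* Since $\nabla Q$ is affine, averaging (4) gives
$$\|\nabla F(\bar x)\|\le \frac{Lu}{K}+\frac{3\epsilon}{200}=\frac\epsilon2+\frac{3\epsilon}{200}\le\epsilon.$$

2) *There is a restart at step $k$ with $\|v_k\|\le6u$.* Then $z^+=x_{k-1}+v_k/2$. The trapezoid rule is exact for $Q$, so for $1\le j<k$,
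$$Q(x_j)-Q(x_{j-1})\le\tfrac L2\langle v_{j-1}-v_{j+1},v_j\rangle+\tfrac{\epsilon}{100}\|v_j\|.$$
The first terms on the right sum to $-\frac L2\langle v_{k-1},v_k\rangle$. For the last half-step,
$$Q(z^+)-Q(x_{k-1})\le\tfrac L2\langle v_{k-1}-v_k,v_k\rangle+\tfrac L8\|v_k\|^2+\tfrac{\epsilon}{200}\|v_k\|.$$
Adding these inequalities and using $\|v_k\|\ge u$ yields
$$Q(z^+)\le-\tfrac38Lu^2+\epsilon r/100.\tag{5}$$

3) *There is a restart at step $k$ with $\|v_k\|>6u$.* If $k\ge2$, subtracting two instances of (4) gives
$$v_k=2v_{k-1}-v_{k-2}-\bar Hv_{k-1}/L+(e_{k-1}-e_{k-2})/L.$$
This has norm at most $5u$, because $\epsilon/L=2u/K$. So $k=1$, and
$$Q(z^+)\le-3uL\|v_1\|+\tfrac92Lu^2+\epsilon r/100.$$
Thus (5) holds again.

Since $Lu^2=\epsilon^2/(4G)$, (3) and (5) show that every restart satisfies
$$F(z^+)-F(z)\le-\frac{3\epsilon^2}{32G}+\frac{9\epsilon^2}{400G}\le-\frac{\epsilon^2}{16G}.$$
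By induction, all epochs start in the sublevel set, and there are at most $16G\Delta/\epsilon^2$ restarts. In the stated range of $\epsilon$, we have $G\Delta/\epsilon^2\ge1$ and $G\le400(\ell+\gamma)$. Then (2) follows from $KG\le\sqrt{\ell G}+G$. ∎

The bound (2) is never worse in order than the gradient descent bound $O(\Delta(\ell+\gamma)\epsilon^{-2})$. With choice (a), it reduces to (1) when $\alpha\mu\le1$ and $\gamma\le\mu$.

The outputs for $\epsilon=2^{-j}$ form a sequence whose limit points are all stationary. The existence of a limit point, also asserted in [1, Theorem 1], cannot follow from the assumptions. Indeed, with $s_i=0$, $q_i(\theta)=\log(1+e^\theta)$ and $\lambda=0$, there is no stationary point.

**Corollary 1.** *If all $q_i$ and $R$ are nonnegative, Theorem 1 holds without Assumption 3, with $\beta=\sqrt{2\mu F(\theta^0)}$.*

*Proof.* A nonnegative $\mu$-smooth function satisfies $\|\nabla q_i\|^2\le2\mu q_i$. Assumption 3 then follows from Jensen's inequality. ∎

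This covers losses with unbounded gradients, such as least squares, which [1] excludes.

### B. Communication Lower Bound

**Definition 2.** In a *first-order method with local budget $\tau$*, each client makes up to $\tau$ adaptive queries per round for the values and gradients of its own losses. The server makes up to $\tau$ such queries to $R$ before each round and before its output. Messages, query points and the output are arbitrary measurable functions of the available information and a shared random seed.

AugFL and AccFL both belong to this class.

**Theorem 2 (Lower bound).** *There is an absolute constant $c_*>0$ with the following property. Let $\Delta,\beta,\mu,\zeta>0$ with $\mu^2\le\beta\zeta$, and let $\gamma=\alpha\beta\zeta+\lambda\mu_r\le\mu$. Let $\epsilon\le\epsilon_0$, where $\epsilon_0>0$ depends only on $\Delta,\beta,\mu,\zeta$. For every $\tau$ there is a dimension $n$ in which any first-order method with local budget $\tau$ and*
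$$T\le c_*\frac{\Delta}{\epsilon^2}\sqrt{\mu(\gamma+\sqrt{\zeta\epsilon})}$$
*rounds outputs an $\epsilon$-FOSP with probability at most $1/10$ on some instance. The instance has three clients and satisfies Assumptions 1–3 with $\theta^0=0$. All its functions are $C^\infty$, and all its losses have gradients globally bounded by $\beta$.*

The condition $\mu^2\le\beta\zeta$ loses only a constant. A central difference shows that a loss with gradient bound $\beta$ and a $\zeta$-Lipschitz Hessian is $\sqrt{2\beta\zeta}$-smooth.

The proof starts from the observation that a linear query loss turns $q_i\circ\phi_i$ into a linear function plus a directional derivative of $s_i$. We therefore seek a hard chain whose rough part is a directional derivative of a Hessian-Lipschitz function, with constants independent of the length of the chain.

Below, $C$ denotes absolute constants. Matrices regarded as points carry the Frobenius norm, and derivatives carry operator norms. Fix two nondecreasing $C^\infty$ functions:

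- $\psi$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and $\psi'\ge1$ on $[1/4,3/4]$.
- $\vartheta$ is odd, equals the identity on $[-1,1]$, and is constant on $[2,\infty)$.

Put $\chi(b)=128\,\psi(\frac{b-1}8)$ and $\pi(a)=128\,\psi(\frac{a+5}{16})$. The parameters of the construction are an even integer $K\ge2$, integers $m,d\ge1$, a real $M\ge1$, and a set $\mathcal K\subseteq\{0,\dots,m\}$.

**1) The chain.** Take a complete binary tree with its leaves at level $0$ and its root at level $m$. List the nodes in post-order: left subtree, right subtree, node. In this order, give each node $K$ consecutive rows of a matrix $Y\in\mathbb R^{N\times d}$, where $N=K(2^{m+1}-1)$. Let $y=Ye_1$ be the first column, and let $y_v\in\mathbb R^K$ be the part belonging to node $v$.

Set $\delta_k=2^{2k/3}$, $A_{-1}=0$ and $A_k=2A_{k-1}+256\delta_k$, so that $A_k\le C2^k$. For a node $v$ at level $k$, with left child $v^-$ and right child $v^+$, define
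$$a_v=y_{v,1}/\delta_k,\qquad b_v=y_{v,K}/\delta_k,\qquad c_v=\psi(b_v-3),\qquad o_v=\psi(b_v-5),$$
$$\eta_v=2A_{k-1}c_v+\delta_k\big(\chi(b_v)+o_{v^+}\pi(a_v)\big),\qquad h_v=(1-c_v)(h_{v^-}+o_{v^-}h_{v^+})-\eta_v.\tag{6}$$
At a leaf, read $h_{v^\pm}=0$ and $o_{v^\pm}=1$. As $b_v$ grows, $c_v$ first replaces the two subtrees by a constant, and only then does $o_v$ open the next part of the chain.

Unrolling (6), the root function is
$$h=\sum_{k=0}^mg_k,\qquad g_k=-\sum_{v\text{ at level }k}W_v\eta_v,$$
where $W_{\rm root}=1$, $W_{v^-}=W_v(1-c_v)$ and $W_{v^+}=W_v(1-c_v)o_{v^-}$.

**2) The links.** For $x\in\mathbb R^K$, write $\hat x=(x_1,\sqrt Kx_2,\dots,\sqrt Kx_{K-1},x_K)$. Define a matrix $D$ by
$$(Dx)_j=\sqrt K(\hat x_j-\hat x_{j+1})\quad(j<K),\qquad(Dx)_K=x_K.$$
Let $D_1$ and $D_2$ consist of its odd and even rows, respectively. Let $Y^{(k)}$ be the part of $Y$ at level $k$, on which these matrices act node by node. With $\omega_M(w)=M^2\int_0^{\|w\|/M}\vartheta$ and $M_k=M/(k+1)$, put
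$$P_i(Y)=\sum_{k=0}^m\delta_k\,\omega_{M_k}\big(D_iY^{(k)}/\delta_k\big),\qquad i=1,2.$$

**3) The extra coordinate.** Let $S=15M\delta_m$ and $\bar g_k(Y)=\big(1-\psi(\|Y\|/S-1)\big)g_k(y)$. Introduce $t\in\mathbb R$ and extend each piece at its own scale, as in classical trace theorems:
$$\Sigma(t,Y)=\sum_{k\in\mathcal K}\delta_k\,\vartheta(t/\delta_k)\,\bar g_k(Y).$$
Let $P_0(t)=C_0\,\omega_M(t)$, where the absolute constant $C_0$ is fixed in the proof of Lemma 3. The normalized objective on $\mathbb R^n$, with $n=1+Nd$, is
$$\Phi=P_0+P_1+P_2+\partial_t\Sigma+\sum_{k\notin\mathcal K}\bar g_k.$$

The following four lemmas are proved in the Appendix. The first two give the regularity of the pieces and show that stationarity requires reaching the end of the chain.

**Lemma 2.** *For $0\le p\le3$,*
$$\|\nabla^p\bar g_k\|\le C2^k\delta_k^{-p},\qquad\|\nabla^p\Sigma\|\le C\sum_{k\in\mathcal K}2^k\delta_k^{1-p}.$$
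*For $1\le p\le3$ and $i=0,1,2$, we have $\|\nabla^pP_i\|\le CK^pM^{2-p}$.*

**Lemma 3.** *Suppose $M\ge5C_0(m+1)2^{m/3}$. If $\|\nabla\Phi(t,Y)\|\le1/8$, then $\|Y\|<S$ and $y_N>6$.*

The other two limit the progress made in a round. For a subspace $Z\subseteq\mathbb R^d$ with orthogonal projector $\Pi_Z$, let $E_j$ be the space of all $(t,Y)$ whose first $j$ rows lie in $Z+\mathbb Re_1$ and whose remaining rows lie in $Z$.

**Lemma 4.** *Suppose $\|\Pi_Ze_1\|\le1/(4S)$. For even $j$, the gradients of $P_0$ and $P_1$ map $E_j$ into itself. For odd $j$, so do the gradients of $P_2$, $\bar g_k$, $\Sigma$ and $\partial_t\Sigma$.*

**Lemma 5** (cf. [16, Lemma 7.1]). *Let $U$ be a uniformly random orthogonal matrix, and let $f_1,\dots,f_J$ be fixed $C^1$ functions. Suppose each $\theta_l$ is a measurable function of the values and gradients of $f_j\circ U$ at $\theta_j$ for $j<l$. On an enlarged probability space, there are independent standard Gaussian vectors $\xi_1,\dots,\xi_J$ such that, for every $l$,*
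$$U\theta_l\in\operatorname{span}\{\xi_1,\dots,\xi_l,\ \nabla f_1(U\theta_1),\dots,\nabla f_{l-1}(U\theta_{l-1})\}.$$

*Proof of Theorem 2.* We proceed in three steps.

*Parameters.* Let $c\le1/4$ be a small absolute constant, on which the constants $C$ do not depend. Put $\Gamma=\max\{\alpha\beta\zeta,\lambda\mu_r,\sqrt{\zeta\epsilon}\}$, which is at most $\mu$ if $\epsilon_0\le\mu^2/\zeta$. Let $K$ be the largest even integer not exceeding $\sqrt{\mu/(c\Gamma)}$. Let $m$ be the largest integer with $2^m\le c^4\Gamma\Delta/\epsilon^2$. Set
$$G=c^3\Gamma,\quad\sigma=\frac{8\epsilon}G,\quad M=\frac{c\beta}{K\epsilon},\quad X=\frac{\Gamma^2}{\zeta\epsilon}\ge1,\quad\mathcal K=\{0\le k\le m:2^k<X\}.$$
These choices give
$$2^{m+1}>c^4\Delta\sqrt\zeta\,\epsilon^{-3/2},\qquad M^2\ge\frac{\beta^22^m}{\mu\Delta}.$$
Hence $m\ge1$ and the hypothesis of Lemma 3 hold once $\epsilon_0$ is small enough in terms of $\Delta,\beta,\mu,\zeta$.

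*The instance.* For an orthogonal matrix $U$, write $[g](\theta)=G\sigma^2g(U\theta/\sigma)$. This scaling multiplies the first, second and third derivatives by $8\epsilon$, $G$ and $G^2/(8\epsilon)$, respectively. Let $\mathbf u=U^\top(1,0)$ be the rotated $t$-direction. Take $w_i=1/3$, $s_1=s_2=0$, and
$$q_1=\tfrac\beta2\langle\mathbf u,\cdot\rangle+3[P_0+P_1],\qquad q_2=\tfrac\beta2\langle\mathbf u,\cdot\rangle+3\Big[P_2+\sum_{k\notin\mathcal K}\bar g_k\Big],\qquad q_3=-\beta\langle\mathbf u,\cdot\rangle.$$

By Lemma 2, the first three derivatives of $[P_i]$ are bounded by
$$C\epsilon KM= Cc\beta,\qquad CGK^2\le Cc^2\mu,\qquad \frac{CG^2K^4}{c\beta}\le \frac{Cc^3\mu^2}{\beta}\le Cc^3\zeta.$$
Those of $[\sum_{k\notin\mathcal K}\bar g_k]$ are bounded by
$$C\epsilon2^{m/3}\le Cc\beta,\qquad CG\le Cc^3\mu,\qquad \frac{CG^2}{\epsilon X}=Cc^6\zeta.$$
So the query losses are admissible when $c$ is small. We choose $s_3$ and $R$ according to which term attains $\Gamma$.

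- If $\Gamma=\sqrt{\zeta\epsilon}$, then $\mathcal K$ is empty. Take $s_3=R=0$.
- If $\Gamma=\lambda\mu_r$, take $s_3=0$ and $R=[\partial_t\Sigma]/\lambda$. Since $\|\nabla^3\Sigma\|\le C\sum_k2^{-k/3}\le C$, we have $\|\nabla^2R\|\le Cc^3\mu_r\le\mu_r$.
- If $\Gamma=\alpha\beta\zeta$, take $R=0$ and $s_3=\frac{3\sigma}{\alpha\beta}[\Sigma]$, so that $q_3\circ\phi_3=q_3+3[\partial_t\Sigma]$. For $1\le p\le3$, Lemma 2 gives $\|\nabla^p\Sigma\|\le CX^{(3-p)/2}$, and therefore
$$\|\nabla^ps_3\|\le Cc^3\zeta\,\big(8c^{-3}\sqrt{\epsilon/\zeta}\big)^{3-p}.$$
For $p=3$, this is at most $\zeta$ when $c$ is small. For $p=1,2$, it is at most $\beta,\mu$, respectively, when $\epsilon_0$ is small.

In each case the linear terms cancel and $F=[\Phi]$. Thus $\theta$ is an $\epsilon$-FOSP exactly when $\|\nabla\Phi(U\theta/\sigma)\|\le1/8$. Since $\Phi(0)\le0$ and $\Phi\ge-C2^m$, the initial gap is at most $CG\sigma^22^m\le Cc\Delta\le\Delta$.

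*The number of rounds.* Draw $U$ uniformly, fix the seed of the method, and suppose $T\le N/4$. We may assume that each party uses its whole budget and that every client query evaluates both losses.

In round $j$, call the queries of the server and of clients 2 and 3 *phase $2j-1$*, and those of client 1 *phase $2j$*. The server's final queries and its output form phase $2T+1$. Listed in this order, the queries fit Lemma 5 after rescaling by $\sigma$, and their number $J$ does not depend on $d$.

Let $Z$ be the span of all rows of the matrix parts of $\xi_1,\dots,\xi_J$. Its law is rotation invariant and its dimension is at most $NJ$, so $\mathbb E\|\Pi_Ze_1\|^2\le NJ/d$. Choose $d\ge160S^2NJ$. By Markov's inequality, the hypothesis of Lemma 4 holds with probability at least $9/10$.

Every $\xi_l$ lies in $E_0$, and so does the $t$-direction. On the above event, Lemmas 4 and 5 therefore show, by induction over the queries, that all rotated points and gradients of phase $j$ lie in $E_j$. The output corresponds to a point of $E_{2T+1}$, and $2T+1<N$. If this point has $\|Y\|<S$, then $|y_N|\le S\|\Pi_Ze_1\|\le1/4$. By Lemma 3, the output is not an $\epsilon$-FOSP.

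Averaging over the seed gives one $U$ for which the success probability is at most $1/10$. The theorem follows from
$$N\ge K2^m\ge\tfrac14c^{7/2}\Delta\sqrt{\mu\Gamma}/\epsilon^2,\qquad 3\Gamma\ge\gamma+\sqrt{\zeta\epsilon}.\qquad∎$$

**Corollary 2.** *In the regime of Theorem 2, the optimal dimension-free number of rounds is of the order (1). For arbitrary fixed $\alpha,\beta,\mu,\zeta,\Delta>0$, it is $\Theta(\epsilon^{-2})$ as $\epsilon\to0$, even when $\lambda=0$.*

*Proof.* In that regime $\alpha\mu\le1$, so $\kappa\le2$ and Theorems 1 and 2 agree. For the second claim, apply Theorem 2 with $R=0$ and the smaller constants $\mu'=\min\{\mu,\sqrt{\beta\zeta},1/\alpha\}$ and $\beta'=\mu'^2/\zeta$. ∎

Because $\epsilon_0$ does not depend on $\alpha$ or $\lambda$, the result covers the whole transition between the two terms of (1), which occurs at $\epsilon\approx\gamma^2/\zeta$. It also shows that local steps do not reduce the worst-case number of rounds.

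### C. Cost of Knowledge Transfer

Theorem 2 uses a dimension that grows with $1/\epsilon$. For a given model size, the server can do better by learning the curvature of $f$ from its prediction errors, in the spirit of the online quasi-Newton method of [11]. The clients' work is unchanged.

**Theorem 3.** *Under Assumptions 1–3, put $\ell=\kappa^2\mu$, $\rho=\kappa^3\zeta$ and*
$$G=400\big(\alpha\beta\zeta+\sqrt{\rho\epsilon}+(n\ell\rho\epsilon)^{1/3}\big).$$
*A server with $O(n^2)$ memory, which may evaluate $\nabla R$ repeatedly between rounds, finds an $\epsilon$-FOSP in $O(G\Delta/\epsilon^2+n\ell^2/G^2+1)$ rounds.*

*Proof.* Let $r=\epsilon/G$. The server keeps a point $z$, initially $\theta^0$, and a symmetric matrix $B$, initially $0$. Each iteration uses two rounds. The first obtains $\tilde g(z)$, which defines the model
$$\Psi(x)=\langle\tilde g(z),x\rangle+\tfrac12\langle Bx,x\rangle+\lambda\big(R(z+x)-R(z)\big).$$

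Choose a positive integer $j\ge2r(\|B\|+\lambda\mu_r)/\epsilon$. Starting at $0$, the server takes up to $j$ normalized gradient steps of length $r/j$ on $\Psi$, and stops if $\|\nabla\Psi\|\le\epsilon/2$. Each step lowers $\Psi$ by at least $\epsilon r/(4j)$. The final point $x$ has $\|x\|\le r$, and either $\|\nabla\Psi(x)\|\le\epsilon/2$ or $\Psi(x)\le-\epsilon r/4$.

Write $x=\|x\|e$ with $e$ a unit vector. The second round obtains the prediction error $b=\tilde g(z+re)-\tilde g(z)-rBe$. As long as $F(z)\le F(\theta^0)$, Lemma 1 gives, for all $\|x'\|\le r$,
$$\|\nabla f(z+x')-\tilde g(z)-H(z)x'\|\le\frac{\epsilon}{100},\qquad\|b-r(H(z)-B)e\|\le\frac{3\epsilon}{200}.$$
We track the potential $V=\|B-H(z)\|_F^2$.

1) Suppose $\|b\|>\epsilon/10$, and let $w=b/\|b\|$. Then $\langle w,(H(z)-B)e\rangle\ge G/12$. The server adds $\frac G{24}(we^\top+ew^\top)$ to $B$. It then projects $B$ onto the Frobenius ball of radius $\ell\sqrt n$, which contains $H(z)$. This lowers $V$ by at least $G^2/144$.

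2) Suppose $\|b\|\le\epsilon/10$. Then $\|\nabla F(z+\cdot)-\nabla\Psi\|\le\epsilon/8$ on the segment $[0,x]$. If $\|\nabla\Psi(x)\|\le\epsilon/2$, the server outputs the $\epsilon$-FOSP $z+x$. Otherwise it moves $z$ to $z+x$, which lowers $F$ by at least $\epsilon^2/(8G)$. Since $H$ is $2\rho$-Lipschitz, the move raises $V$ by at most $4\ell\sqrt n\cdot2\rho r\sqrt n\le G^2$.

Thus $z$ stays in the sublevel set, and there are at most $8G\Delta/\epsilon^2$ moves. Initially $V\le n\ell^2$, so there are at most $144(n\ell^2/G^2+8G\Delta/\epsilon^2)$ updates of $B$. ∎

As $\epsilon\to0$, the bound is $O(\alpha\beta\zeta\Delta\epsilon^{-2})+O(n^{1/3}\epsilon^{-5/3})$, where the first constant is absolute. Apart from its effect on $\Delta$ and $\beta$, the regularizer does not enter.

## V. Conclusion

We improved the communication guarantee of Yue et al. under a weaker gradient assumption, and proved the new bound optimal whenever $\alpha\beta\zeta+\lambda\mu_r\le\mu$. For fixed $\alpha>0$, the gain is in the coefficient of $\epsilon^{-2}$, and Theorem 2 shows that no dimension-free gain in the exponent is possible. We have not determined the optimal coefficient when $\alpha\beta\zeta>\mu$, or the best dependence on $n$ in Theorem 3. Stochastic gradients and an experimental evaluation are also left for future work.

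## Appendix

### Proof of Lemma 1

Fix a client and drop its index. With $p=(\nabla q)\circ\phi$, we have $\nabla(q\circ\phi)=Jp$. By Taylor's theorem, the client's reply differs from $Jp$ by at most $\alpha\zeta\delta\|p\|^2/2=\epsilon/200$.

The matrix $J$ has norm at most $\kappa$ and is $\alpha\zeta$-Lipschitz. So the Jacobian $p'=\nabla^2q(\phi)J$ has norm at most $\kappa\mu$ and is $(\kappa^2+\alpha\mu)\zeta$-Lipschitz. Note that $\alpha\mu=\kappa-1\le\kappa^2/4$. It follows that $Jp'$ has norm at most $\kappa^2\mu$ and Lipschitz constant at most $(\kappa^3+2\alpha\mu\kappa)\zeta\le2\kappa^3\zeta$. Averaging gives the claims on $H$.

Finally, the client's contribution to the remainder is
$$(J(x)-J(z))\,p(x)+J(z)\big(p(x)-p(z)-p'(z)(x-z)\big).$$
With $r=\|x-z\|$, its norm is at most
$$\alpha\zeta r\big(\|p(z)\|+\kappa\mu r\big)+\tfrac12\kappa(\kappa^2+\alpha\mu)\zeta r^2\le\alpha\zeta\|p(z)\|r+\kappa^3\zeta r^2.$$
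Average over the clients and apply Assumption 3. ∎

### Proof of Lemma 2

Let $v$ be at level $k$. Then $W_v$ is a product with at most two factors from each level $j\ge k$. Each factor is a fixed $[0,1]$-valued function of one coordinate divided by $\delta_j$. The Leibniz rule gives
$$\|\nabla^pW_v\|\le C\Big(\sum_{j\ge k}2/\delta_j\Big)^p\le C\delta_k^{-p}.$$
Also $\|\nabla^p\eta_v\|\le C2^k\delta_k^{-p}$, so $W_v\eta_v$ obeys a bound of the same form.

Let $v,v'$ be distinct nodes at level $k$ that are not siblings. Let $x$ be their lowest common ancestor, with $v$ strictly below $x^-$, say. Then $W_v$ has the factor $1-c_{x^-}$ and is supported in $\{b_{x^-}\le4\}$. In contrast, $W_{v'}$ has the factor $o_{x^-}$ and is supported in $\{b_{x^-}\ge5\}$. Each point therefore lies in the supports of at most two terms of $g_k$, which gives $\|\nabla^pg_k\|\le C2^k\delta_k^{-p}$.

The $p$th derivative of the cutoff is at most $CS^{-p}\le C\delta_k^{-p}$, and that of $\delta_k\vartheta(t/\delta_k)$ is at most $C\delta_k^{1-p}$. The bounds on $\bar g_k$ and $\Sigma$ follow.

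The function $\omega_1$ equals $\|w\|^2/2$ on the unit ball, and outside that ball the first three derivatives of the norm are bounded. Hence $\|\nabla^p\omega_M\|\le CM^{2-p}$ for $1\le p\le3$, in every dimension. This settles $P_0$.

Since $\|Dx\|^2\le4K\|\hat x\|^2\le4K^2\|x\|^2$, the level-$k$ term of $P_1$ or $P_2$ has $p$th derivative at most $CK^p\delta_k^{1-p}M_k^{2-p}$. For $p=2,3$, sum over $k$. For $p=1$, the gradients of different levels are orthogonal, and $\sum_kM_k^2\le2M^2$. ∎

### Proof of Lemma 3

*Localization.* Use the bounds on $\bar g_k$ and the inequality $|\vartheta''(x)|\le C\min\{|x|,1\}$. They allow us to fix an absolute $C_0\ge1$ such that
$$|\partial_t^2\Sigma|\le(C_0-1)\min\{|t|,2^{m/3}\},\qquad\Big\|\nabla_Y\Big(\partial_t\Sigma+\sum_{k\notin\mathcal K}\bar g_k\Big)\Big\|\le(C_0-1)2^{m/3}.$$
Since $|P_0'(t)|\ge C_0\min\{|t|,M\}$, we get $|\partial_t\Phi|\ge\min\{|t|,M\}$. Hence $|t|\le1/8$.

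For $x\in\mathbb R^K$, telescoping and Cauchy–Schwarz give $|\hat x_j|\le\sqrt2\|Dx\|$. Therefore $\|x\|\le\sqrt3\max_j|\hat x_j|\le3\|Dx\|$. With $\varrho_k=\max_i\|D_iY^{(k)}\|/\delta_k$, it follows that $\|Y^{(k)}\|\le5\delta_k\varrho_k$.

Suppose $\varrho_k\ge M_k$ for some $k$. Then
$$\langle\nabla(P_1+P_2),Y^{(k)}\rangle\ge\delta_kM_k\varrho_k\ge\tfrac15M_k\|Y^{(k)}\|.$$
This gives $\|\nabla_Y\Phi\|\ge M_k/5-(C_0-1)2^{m/3}\ge1$, a contradiction. So $\varrho_k<M_k$ for all $k$, and $\|Y\|\le5M\sum_k\delta_k<S$. Near the given point, therefore,
$$\Phi=P_0(t)+\sum_k\frac{\|DY^{(k)}\|^2}{2\delta_k}+h(y).$$

*Monotonicity.* Regard $c_v,o_v\in[0,1]$ and $\chi(b_v),\pi(a_v)\in[0,128]$ as independent variables. Induction on (6) gives $-A_k\le h_v\le0$ at level $k$. Hence
$$\partial h_v/\partial c_v=-(h_{v^-}+o_{v^-}h_{v^+})-2A_{k-1}\le0.$$
The derivatives of $h_v$ in $o_{v^\pm}$, $\chi(b_v)$ and $\pi(a_v)$ are also nonpositive, and $\partial h/\partial h_v=W_v\ge0$. By the chain rule,
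$$p_a:=-\frac{\partial h}{\partial y_{v,1}}=W_vo_{v^+}\pi'(a_v)\ge0,\qquad p_b:=-\frac{\partial h}{\partial y_{v,K}}\ge W_v\chi'(b_v)\ge0.\tag{7}$$

*Two test directions.* Differentiate $\Phi$ in $y_v$ along the two vectors $x$ given by $\hat x_j=1$ and by $\hat x_j=(K-j)/K$. Both have norm less than $2$, so
$$|b_v-p_a-p_b|\le\tfrac14,\qquad\big|a_v-b_v-\tfrac{K-1}Kp_a\big|\le\tfrac14.$$
As $p_a,p_b\ge0$, these imply
$$\max\{p_a,p_b\}\le b_v+\tfrac14,\qquad-\tfrac12\le a_v\le2b_v+\tfrac12.\tag{8}$$

*Induction.* We show by induction on the level that $W_v=1$ implies $b_v>6$, and hence $o_v=1$.

If $3\le b_v\le6$, then (7) gives $p_b\ge16$, which contradicts (8).

If $b_v<3$, then $c_v=0$. At an internal node, we obtain in turn $W_{v^-}=1$, $o_{v^-}=1$, $W_{v^+}=1$ and $o_{v^+}=1$. At a leaf, $o_{v^+}=1$ by definition. By (8), $a_v\in[-1,7]$, so (7) gives $p_a\ge8$. This again contradicts (8).

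Applying the claim at the root yields $y_N>6\delta_m\ge6$. ∎

### Proof of Lemma 4

The $t$-direction lies in every $E_j$, which settles $P_0$. On the rows of each node, $\nabla P_i$ is a scalar multiple of $D_i^\top D_i$ applied to those rows. Because $K$ is even, $D_1^\top D_1$ mixes only rows $(l,l+1)$ with $l$ odd, and $D_2^\top D_2$ mixes only those with $l$ even. The claims for $P_1$ and $P_2$ follow.

Now let $j$ be odd and $(t,Y)\in E_j$. If $\|Y\|\ge2S$, then $\nabla\bar g_k=0$. Otherwise $|y_l|\le2S\|\Pi_Ze_1\|\le1/2$ for all $l>j$. In that case $\nabla\bar g_k$ is a linear combination of $Y$ and $\nabla g_k(y)e_1^\top$, so it suffices to show that $\partial g_k/\partial y_l=0$ for $l>j$. Only the first and last coordinates of a node enter $g_k$.

- If $l$ is the last coordinate of $v$, then $b_v<1$. So $c_v$, $o_v$ and $\chi(b_v)$ vanish near $y$, and the derivative is zero.
- If $l$ is the first coordinate of $v$, then $l$ is odd, so $l-1>j$. The post-order predecessor $v'$ of $v$ therefore has $o_{v'}=0$. The derivative is a multiple of $W_vo_{v^+}$, which contains the factor $o_{v'}$. Indeed, $v'=v^+$ if $v$ is internal. If $v$ is a leaf, then $v'=x^-$ for the lowest ancestor $x$ that has $v$ in its right subtree.

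Finally, the gradients of $\Sigma$ and $\partial_t\Sigma$ are linear combinations of the $\nabla\bar g_k$ and the $t$-direction. ∎

### Proof of Lemma 5

Let $x_l=U\theta_l$ and $V_l=\operatorname{span}\{x_j,\nabla f_j(x_j):j\le l\}$. Let $\mathcal F_l$ be generated by the vectors $x_j,\xi_j$ with $j\le l$ and by the restriction of $U^\top$ to $V_l$. We construct the $\xi_l$ inductively, maintaining that, given $\mathcal F_l$, the matrix $U$ is uniform among the orthogonal matrices with this restriction.

The earlier answers are $f_j(x_j)$ and $U^\top\nabla f_j(x_j)$, so $\theta_l$ is $\mathcal F_{l-1}$-measurable. Let $\theta^\perp$ be its component orthogonal to $U^\top V_{l-1}$.

If $\theta^\perp=0$, draw $\xi_l$ independently. Otherwise, $U\theta^\perp/\|\theta^\perp\|$ is conditionally uniform on the unit sphere of $V_{l-1}^\perp$. Multiply it by an independent chi variable with $\dim V_{l-1}^\perp$ degrees of freedom, add an independent standard Gaussian vector of $V_{l-1}$, and call the result $\xi_l$.

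In both cases $\xi_l$ is standard Gaussian given $\mathcal F_{l-1}$, and $x_l\in V_{l-1}+\mathbb R\xi_l$. Passing to $\mathcal F_l$ reveals the image of one known vector under $U$, then the image of one known vector under $U^\top$, together with independent randomness. Each of these steps preserves the conditional uniformity of $U$. The span inclusion follows by induction. ∎
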